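# MRI or NP-Hard: a Dichotomy for Output–Label Conservation Laws of Linear Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for out-of-distribution (OOD) generalization minimize risk while holding averages $\mathbb E_e[\phi(f(x),y)]$ fixed across environments. Invariant Risk Minimization (IRM), risk extrapolation and output distribution matching all impose such conservation laws. Huh and Baidya proposed one with linear constraints, called MRI. We show that, unless P = NP, it is the only kind that is tractable in the worst case.

Our setting is linear predictors with scalar output, square or logistic loss, and any fixed family of mildly regular functions $\phi$. Either the law is a restriction of MRI, up to a centering condition, or it is NP-hard to beat the zero predictor by any constant while obeying it. The hardness holds even when an exactly invariant, nearly perfect predictor exists, and even for a penalty of constant weight.

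Exact optimization of a non-MRI law is already NP-hard with two environments, except for quadratic laws under square loss. For explicit finite laws of that kind, including IRM-v1, we determine the complexity under the exponential time hypothesis. Finally, when spurious features may depend on invariant ones, every non-MRI law solves OOD tasks on which no polynomial-time learner reliably beats the zero predictor by a constant, unless NP = RP.

## 1 Introduction

A predictor that relies on spurious features can fail when the environment changes. A standard remedy is to require that some property of the predictor be the same in all training environments. IRM and its practical version IRM-v1 (Arjovsky et al., 2019) started a long search for the right property. The resulting objectives can have unwanted solutions (Kamath et al., 2021), and they are difficult to optimize. Zhang et al. (2022) describe an empirical dilemma between penalties that are too strong to optimize and penalties that are too weak to help.

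Huh and Baidya (2022) derived IRM by perturbing the output, and obtained a second principle, MRI, by perturbing the label. MRI conserves $\mathbb E_e[f(x)\mid y]$. In their minimal example it gives a convex problem, while IRM-v1 has four local optima. It also needs a stronger assumption, namely that the distributions of the invariant feature and the label do not shift.

Is another tractable principle still missing, perhaps one as general as IRM? We answer this for conservation laws of the output and the label, in the linear setting of their analysis.

**Related Works.** The closest hardness results each concern one notion of invariance.

- Gu et al. (2025) prove that finding a subset of covariates with invariant nonzero least-squares coefficients is NP-hard with two environments. They use unique solutions to extend this to arbitrary estimators, an idea we borrow.
- Zhou et al. (2026) transfer an assumed average-case hardness of sparse recovery to invariant subspace recovery.
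- Woodworth et al. (2017) show, under an assumption on random XOR formulas, that imposing equalized odds on the sign of a linear predictor is intractable. They also give a tractable moment relaxation.

On the positive side, conditional mean matching was also analyzed by Chen and Bühlmann (2021). We know of no earlier result that classifies all conservation laws.

Our classification is in the spirit of Schaefer (1978). Smoothing and differencing a non-polynomial function to extract monomials is an idea from approximation theory (Leshno et al., 1993). Reducing a quartic to a cubic on a ball follows Nesterov (2003). Corollary 5.2(a) resembles the "collapse to the mean" of law-invariant functionals (Bellini et al., 2021).

**Our Contributions.** We show that the complexity of a law is governed by its degree in the output. The table describes constrained risk minimization over linear predictors, with $m$ environments and input length $L$. The algorithms assume an explicit finite law, and ETH is the exponential time hypothesis.

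| Degree | Square loss | Logistic (BCE) loss |
|---|---|---|
| $\le1$ (MRI) | polynomial time | polynomial-time approximation |
| $2$ | NP-hard; time $L^{\Theta(m)}$ under ETH | NP-hard for $m=2$ |
| $\ge3$, or not polynomial | NP-hard for $m=2$ | NP-hard for $m=2$ |

When $m$ is unrestricted, every law of degree at least two is hard to approximate nontrivially, even as a penalty (Theorem 5.1). No efficient surrogate can inherit its OOD guarantee either, if spurious features may depend on invariant ones and NP ≠ RP (Theorem 5.6).

## 2 Problem Formulation

A *problem* is a list of $m$ environments. Each is a finitely supported distribution $P_e$ of $(x,y)\in\mathbb Q^d\times\mathcal Y$ with rational probabilities, and all have the same label marginal. We write $L$ for the bit length of the list.

A linear predictor $w\in\mathbb R^d$ has output $o=w\cdot x$ and risks
$$\mathcal L_P(w)=\mathbb E_P[l(o,y)],\qquad \mathcal L_{\rm tr}(w)=\frac1m\sum_e\mathcal L_{P_e}(w).$$
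We use the two losses of Huh and Baidya (2022), up to normalization.

- **Square loss:** $\mathcal Y=\mathbb Q$, $\ l=\frac12(o-y)^2$, and $\sigma(o)=o$.
- **BCE loss:** $\mathcal Y=\{\pm1\}$, $\ l=\log(1+e^{-yo})$, and $\sigma(o)=\tanh(o/2)$.

Let $\ell_0=l(0,\pm1)$, which is $1/2$ or $\log2$. In our hard problems the labels are bounded, and all but an arbitrarily small constant share of them are $\pm1$. The zero predictor therefore has risk arbitrarily close to $\ell_0$.

A finitely supported distribution of $(o,y)$ is *calibrated* if $\mathbb E[y\mid o]=\sigma(o)$. A predictor $w$ is *fully invariant* if the distribution of $(o,y)$ is calibrated and is the same in every environment. Then $z_i=w\cdot x$ is an invariant feature, and $w$ is the optimal predictor based on it.

## 3 Affine vs Non-affine Invariance

### 3.1 Conservation laws

**Definition 3.1.** A *conservation law* $\Pi$ is a pair of sets $\Phi_0\subseteq\Phi$ of functions $\phi:\mathbb R\times\mathcal Y\to\mathbb R$ with two properties.

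1. Each $\phi(\cdot,y)$ has bounded variation on bounded intervals, and is left- or right-continuous at every point.
2. Each $\phi\in\Phi_0$ has mean zero under every calibrated distribution.

A predictor is *feasible* if $\mathbb E_e[\phi(o,y)]$ is independent of $e$ for all $\phi\in\Phi$, and is zero for all $\phi\in\Phi_0$.

The *degree* of $\Pi$ is the least $k$ such that every $\phi(\cdot,y)$ is a polynomial of degree at most $k$, or $\infty$ if there is none. A law of finite degree is *explicit* if $\Phi$ is finite and the coefficients are rational and computable from $y$ in polynomial time.

Property 2 ensures that fully invariant predictors are feasible for every law. Explicitness is needed only for the algorithms. In the examples below, $\psi$ ranges over functions of the stated regularity.

| Method | $\phi(o,y)$ | Degree (square / BCE) |
|---|---|---|
| MRI-v1 | $oy$ | 1 / 1 |
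| MRI | $o\,\psi(y)$ | 1 / 1 |
| IRM-v1 | $o(\sigma(o)-y)$, in $\Phi_0$ | 2 / ∞ |
| Risk extrapolation (Krueger et al., 2021) | $l(o,y)$ | 2 / ∞ |
| Output mean and variance matching | $o,\ o^2$ | 2 / 2 |
| IRM | $\psi(o)(\sigma(o)-y)$, in $\Phi_0$ | ∞ / ∞ |
| Output distribution matching | $\psi(o)$ or $\psi(o,y)$ | ∞ / ∞ |

### 3.2 Affine laws are MRI

**Lemma 3.2.** Let $\phi=a(y)o+b(y)$ have mean zero under every calibrated distribution. Then $\phi$ is a multiple of $o-y$ for square loss, and $\phi=0$ for BCE loss.

*Proof.* For square loss, the point mass at $(y,y)$ gives $\phi=a(y)(o-y)$. Now fix $y_1<o<y_2$, and give the two labels weights proportional to $y_2-o$ and $o-y_1$. This distribution is calibrated, and it yields $a(y_1)=a(y_2)$.

For BCE loss, $e^o\phi(o,1)+\phi(o,-1)=0$ for all $o$. The functions $oe^o,e^o,o,1$ are linearly independent, so $\phi=0$. ∎

**Lemma 3.3.** A law of degree at most one is MRI restricted to a space of label perturbations, possibly together with the centering condition $\mathbb E_e[o-y]=0$.

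*Proof.* Write $\phi=a(y)o+b(y)$. Since the label marginal is shared, conserving $\phi$ means conserving $\mathbb E[a(y)\,\mathbb E_e[o\mid y]]$. This is the MRI constraint for the label perturbation $a$. Lemma 3.2 describes $\Phi_0$. ∎

## 4 Methods

We now embed polynomial equations into the constraints of any non-affine law. The function $\phi$ may be discontinuous or uncomputable, so we cannot solve its equations. Instead, we arrange that Boolean solutions make the whole distribution of $(o,y)$ invariant. We then use $\phi$ only to show that every good feasible predictor is close to a Boolean solution.

Let $d=n+1$, with standard basis $\xi_0,\dots,\xi_n$. When $w_0\ne0$ we write $w=s(1,u)$ and $u_0=1$. For a polynomial $p$, let $\|p\|$ be the sum of the absolute values of its coefficients. A point is *$N$-simple* if it lies in $\frac1N\mathbb Z^{n+1}$ and at most three of $x_1,\dots,x_n$ are nonzero.

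Constants may depend on the law and on fixed accuracy parameters. They are built into the reductions, which never evaluate $\phi$.

### 4.1 Finite-difference measures

**Lemma 4.1.** Let $\kappa\in\{2,3\}$, and suppose $g=\phi(\cdot,y_0)$ is not a polynomial of degree less than $\kappa$. Let $I\subset(0,\infty)$ be a compact interval. There are constants $J,c_1,C_1>0$ with the following property.

Given an integer polynomial $p(u_1,\dots,u_n)$ of degree at most $\kappa$ and a positive integer $H$, put $N=H^4$. In time polynomial in $n,\|p\|,H$, one can construct rational signed measures $\nu_1,\dots,\nu_J$ such that:

(a) Each $\nu_i$ has mass zero and total variation at most $C_1\|p\|$. It is supported on $N$-simple points with $\|x\|_1\le C_1$.

(b) If $a\in\{0,1\}^n$ and $p(a)=0$, the image of each $\nu_i$ under $x\mapsto(1,a)\cdot x$ is the zero measure.

(c) If $s\in I$, $\|u\|_\infty\le R$ and $1\le R\le H/3$, then
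$$\max_i\Big|\int g\big(s(1,u)\cdot x\big)\,d\nu_i\Big|\ \ge\ H^{-\kappa}\Big(c_1|p(u)|-\frac{C_1\|p\|R^4}{H}\Big).$$

If $I$ is a sufficiently small neighborhood of $1$, one can take $J=1$.

*Proof.* Consider the weights $\rho(b)=(\Omega^2-b^2)_+^5\,Q(b)$, where $\Omega$ is a positive integer and $Q$ is a rational polynomial. They are $C^4$. By polynomial approximation, every smooth compactly supported function is a $C^3$ limit of such weights with a common $\Omega$. Define
$$K_\rho(s)=(-1)^\kappa\int g(sb)\,\rho^{(\kappa)}(b)\,db .$$
The substitution $o=sb$ shows that $K_\rho$ is continuous on $(0,\infty)$.

Suppose that, at some $s$, we had $K_\rho(s)=0$ for all $\rho$. Then the $\kappa$-th distributional derivative of $g$ would vanish. So $g$ would equal a polynomial of degree less than $\kappa$ almost everywhere, and hence everywhere by one-sided continuity. This is excluded.

By compactness, there are $\rho_1,\dots,\rho_J$ with $\max_i|K_{\rho_i}|\ge c_1$ on $I$. Near $s=1$ a single weight suffices.

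Using $u_0=1$, write $p=\sum_{\mathbf j}c_{\mathbf j}u_{j_1}\cdots u_{j_\kappa}$. Put $h=1/H$. For each $\rho=\rho_i$, define the convolution
$$\nu_i=\Big(\frac1N\sum_{b\in\mathbb Z/N}\rho(b)\,\delta_{b\xi_0}\Big)*\sum_{\mathbf j}c_{\mathbf j}\,(\delta_{h\xi_{j_1}}-\delta_0)*\cdots*(\delta_{h\xi_{j_\kappa}}-\delta_0).\tag{1}$$
Part (a) is immediate.

For (b), the map $x\mapsto(1,a)\cdot x$ sends $\delta_{h\xi_j}-\delta_0$ to $a_j(\delta_h-\delta_0)$, where $a_0=1$. It therefore sends the second factor of (1) to $p(a)(\delta_h-\delta_0)^{*\kappa}=0$.

For (c), let
$$G(t)=\int\rho(b)\,g(s(b+t))\,db=\int\rho(b-t)\,g(sb)\,db,$$
and let $G_N(t)$ be the Riemann sum of the first integral over $\mathbb Z/N$. Uniformly for $s\in I$ and $|t|\le1$, bounded variation gives $|G_N-G|=O(1/N)$. The second integral gives $G^{(\kappa)}(0)=K_\rho(s)$ and $|G^{(\kappa+1)}|=O(1)$.

Write $\nabla_vG(t)=G(t+v)-G(t)$. The integral in (c) equals $\sum_{\mathbf j}c_{\mathbf j}\nabla_{hu_{j_1}}\cdots\nabla_{hu_{j_\kappa}}G_N(0)$. All arguments lie in $[-1,1]$, and
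$$\nabla_{hu_{j_1}}\cdots\nabla_{hu_{j_\kappa}}G(0)=h^\kappa u_{j_1}\cdots u_{j_\kappa}\int_{[0,1]^\kappa}G^{(\kappa)}\Big(h\sum_rt_ru_{j_r}\Big)\,dt .$$
The last integral is $K_\rho(s)+O(hR)$. Since $1/N\le h^{\kappa+1}$, the integral in (c) is
$$h^\kappa\big(K_\rho(s)\,p(u)+O(\|p\|R^4h)\big).$$
Taking the maximum over the weights proves (c). ∎

### 4.2 Calibration without knowing the solution

Given $N$, put $\theta=1$ for square loss and $\theta=N\log(1+1/N)$ for BCE loss. In both cases $1-\frac1{2N}\le\theta\le1$. For $a\in\{0,1\}^n$, let $w^a=\theta(1,a)$.

Call a distribution $B$ *balanced* if the distribution of $(w^a\cdot x,y)$ is calibrated and does not depend on $a$. Write $\lambda_B$ for the common risk of the $w^a$. Mixtures of balanced distributions are balanced.

**Lemma 4.2.** Let $\alpha$ be a finitely supported rational distribution with $N$-simple inputs. One can construct a balanced rational distribution $\mathrm{bal}(\alpha)$ in time polynomial in $N$, the size of $\alpha$, and $\max\|x\|_1$.

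If $\|x\|_1$ and $|y|$ are bounded by a constant under $\alpha$, then they are bounded by a constant under $\mathrm{bal}(\alpha)$, and $\mathrm{bal}(\alpha)\ge c_2\alpha$ for a constant $c_2>0$.

*Proof.* In each atom, and independently for each $j\ge1$ with $x_j\neq0$, replace the term $x_j\xi_j$ by $x_j(\xi_0-\xi_j)$ with probability $1/2$. This splits the atom into at most eight, one of which is the original. Under $w^a$ the replacement flips the bit $a_j$, so the distribution of $(o,y)$ no longer depends on $a$.

For each atom $(\theta t,y)$ of this common distribution, of mass $c$, add one atom with input $t\xi_0$.

- For square loss, give it label $2t-y$ and mass $c$.
- For BCE loss, give it label $-y$ and the rational mass $ce^{-y\theta t}=c(1+1/N)^{-yNt}$.

Every $w^a$ has output $\theta t$ at the new atom, and each pair of atoms is calibrated. Normalize the total mass. The stated bounds follow from the construction. ∎

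### 4.3 Embedding polynomial equations

**Proposition 4.3.** Fix $\phi\in\Phi$ and $y_0,\kappa,I,J$ as in Lemma 4.1. Let $p_1,\dots,p_q$ be integer polynomials of degree at most $\kappa$, and let $T\ge2$ be an integer. One can choose $N\ge T$, bounded by a fixed polynomial in $n,q,T,\max\|p_t\|$, with the following property.

For any balanced rational $B$, one can construct a problem $P_0,\dots,P_{Jq}$ and a number $\delta>0$, in time polynomial in those parameters and the size of $B$, such that:

(a) $P_e\ge(1-1/T)B$ for every $e$.

(b) $P_0$ is balanced, and $\lambda:=\lambda_{P_0}\le\lambda_B+O(1/T)$. For every common Boolean zero $a$ of the $p_t$, the predictor $w^a$ is fully invariant and has risk $\lambda$.

(c) Suppose $w=s(1,u)$ has $s\in I$, $\mathcal L_{\rm tr}(w)\le T$, and $|\mathbb E_e\phi-\mathbb E_0\phi|\le\delta$ for all $e$. Then $|p_t(u)|\le1/T$ for all $t$.

*Proof.* Apply Lemma 4.1 to each $p_t$, with $H$ chosen below. Place all the resulting measures at the label $y_0$, and list them as $\nu_1,\dots,\nu_{Jq}$. Put $\nu_0=0$.

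Let $U$ be uniform on the $2n$ points $(\xi_j,\pm1)$ with $j\ge1$. Let $\alpha=(U+\sum_e|\nu_e|)/W$, where $W$ normalizes the mass. Whatever $H$ is, we have $W\le\bar W:=1+C_1Jq\max\|p_t\|$, and the same rational constant $c_2$ works in Lemma 4.2. So we may first set
$$R=1+\frac{2nT^2\bar W}{c_2\min I},$$
and then take the least integer $H\ge\max(T,3R)$ with $C_1\max\|p_t\|R^4/H\le c_1/(2T)$. Put $N=H^4$ and
$$P_e=\Big(1-\frac1T\Big)B+\frac1T\Big(\mathrm{bal}(\alpha)+\frac{c_2}{W}\nu_e\Big)\ \ge\ \Big(1-\frac1T\Big)B+\frac{c_2}{TW}\,U .\tag{2}$$
Each $\nu_e$ has mass zero and a single label. Hence the $P_e$ are probability distributions with a common label marginal, and (a) holds. Part (b) follows from Lemma 4.1(b) and the bounded support of $\mathrm{bal}(\alpha)$.

For (c), both losses satisfy $l(o,1)+l(o,-1)\ge|o|$. By (2), $\mathcal L_{\rm tr}(w)\ge c_2|w_j|/(2nTW)$ for $j\ge1$, so $\|u\|_\infty\le R$. Also,
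$$\mathbb E_e\phi-\mathbb E_0\phi=\frac{c_2}{TW}\int g(w\cdot x)\,d\nu_e .$$
Take $\delta=c_1c_2/(2T^2WH^\kappa)$. Lemma 4.1(c) then gives $c_1|p_t(u)|\le\frac{c_1}{2T}+\frac{c_1}{2T}$. ∎

### 4.4 The base distribution

Fix $\varepsilon\in(0,1/4]$. For square loss, put $A=\pi=1$. For BCE loss, put $\pi=1/(1+e^{-\theta A})$, where the integer $A$ is so large that the binary entropy of $\pi$ is at most $\varepsilon/8$ for every $\theta\ge1/2$.

Under $B_0$, the input is $\pm A\xi_0$ with equal probabilities. The label equals that sign with probability $\pi$, and is its opposite otherwise. Thus $B_0$ is balanced and $\lambda_{B_0}\le\varepsilon/8$. Its risk is
$$\mathcal L_{B_0}(w)=\bar l(Aw_0),\qquad \bar l(o):=\pi\, l(o,1)+(1-\pi)\,l(o,-1),$$
which is least at $w_0=\theta$.

**Lemma 4.4.** We have $\bar l(o)\ge\ell_0$ for $o\le0$. If $P_e\ge(1-\varepsilon/2)B_0$ for all $e$ and $\mathcal L_{\rm tr}(w)\le\ell_0-\varepsilon$, then
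$$w_0\in I_\varepsilon:=[\varepsilon/(2A),\ 1+e^A].$$

*Proof.* The function $\bar l$ is convex, with $\bar l(0)=\ell_0$ and $-1\le\bar l'(0)<0$. Hence $\bar l(o)\ge\ell_0-\max(o,0)$.

The hypotheses give $\bar l(Aw_0)\le\ell_0-\varepsilon/2$, so $w_0\ge\varepsilon/(2A)$. For square loss they also give $w_0\le2$. For BCE loss, use $\bar l(Aw_0)\ge(1-\pi)Aw_0\ge w_0/(1+e^A)$. ∎

## 5 Analytic Results

### 5.1 The dichotomy

For $\phi\in\Phi$, let $V_\phi(w)$ be the variance of $\mathbb E_e[\phi(o,y)]$ over a uniformly chosen environment. It vanishes on feasible predictors. The usual sum-of-squares penalties, including that of IRM-v1, are at least $V_\phi$ and vanish on fully invariant predictors. Part (b) below therefore applies to them as well.

**Theorem 5.1.** Fix either loss and a conservation law $\Pi$. Consider linear predictors and any number of environments.

(a) If the degree is at most one, then $\Pi$ is a restriction of MRI up to centering, and its feasible set is affine or empty. If $\Pi$ is also explicit, constrained risk minimization is solvable exactly in polynomial time for square loss. For BCE loss it is solvable to accuracy $\varepsilon$ in time $\mathrm{poly}(L,1/\varepsilon)$.

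(b) If the degree is at least two, then for every $\varepsilon\in(0,1/4]$ there are $\phi\in\Phi$ and a constant $\mu$ such that it is NP-hard to distinguish these cases:

- **Yes:** some fully invariant $w$ has $\mathcal L_{\rm tr}(w)\le\varepsilon$.
- **No:** every $w$ has $\mathcal L_{\rm tr}(w)+\mu V_\phi(w)>\ell_0-\varepsilon$.

This holds even when each environment has a bounded number of atoms, and inputs are bounded and have at most four nonzero coordinates.

*Proof.* (a) The first claim is Lemma 3.3, and each constraint is a linear equation in $w$. For square loss, the optimality conditions form a rational linear system. The BCE loss is within $\varepsilon/2$, uniformly on $\mathbb R$, of a maximum of $\mathrm{poly}(1/\varepsilon)$ rational affine functions. Substituting this maximum gives a linear program.

(b) In 1-in-3 SAT, a clause holds when exactly one of its three literals is true. A disjunction $x\vee y\vee z$ can be replaced by the three clauses $(\neg x,a,b)$, $(b,y,c)$ and $(c,d,\neg z)$, with fresh variables $a,b,c,d$. By the PCP theorem (Arora et al., 1998), there is therefore a $\gamma>0$ for which it is NP-hard to distinguish satisfiable 1-in-3 instances from those in which every assignment violates more than a $\gamma$ fraction of the clauses.

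Apply Proposition 4.3 with $n=3$, $\kappa=2$, $I=I_\varepsilon$, $B=B_0$, and the polynomials
$$u_1(1-u_1),\quad u_2(1-u_2),\quad u_3(1-u_3),\quad u_1+u_2+u_3-1 .$$
Take a constant $T\ge\max(8,2/\varepsilon,2/\gamma)$ large enough that $\lambda\le\varepsilon$. This gives one fixed problem, with $m_0=1+4J$ environments and a fixed $\delta$. Set $\mu=4m_0/(\gamma\delta^2)$.

Make one copy of this problem for each clause, by applying a linear map to its inputs. The map keeps $\xi_0$. It sends $\xi_k$ to $\xi_j$ if the $k$-th literal is variable $j$, and to $\xi_0-\xi_j$ if it is the negation of variable $j$. A predictor $s(1,u)$ acts on the copy as $s(1,\hat u)$, where $\hat u_k$ is $u_j$ or $1-u_j$ accordingly. Our problem consists of all environments of all copies.

Suppose $a$ satisfies every clause. By Proposition 4.3(b), $w^a$ induces the same calibrated distribution in every environment of every copy. This is the Yes case.

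Conversely, suppose $\mathcal L_{\rm tr}(w)+\mu V_\phi(w)\le\ell_0-\varepsilon<1$. Lemma 4.4 gives $w=s(1,u)$ with $s\in I_\varepsilon$. By Markov's inequality, at most a fraction $1/T\le\gamma/2$ of the copies have average risk above $T$.

A copy in which two means of $\phi$ differ by more than $\delta$ contributes at least $\delta^2/2$ to $mV_\phi$. The fraction of such copies is at most $2m_0/(\mu\delta^2)=\gamma/2$.

Proposition 4.3(c) applies to every remaining copy. There, each $\hat u_k$ is within $2/T$ of a bit, and the sum of the $\hat u_k$ is within $1/T$ of one. Since $7/T<1$, rounding $u$ satisfies the clause. The rounded assignment thus violates at most a $\gamma$ fraction of the clauses. ∎

Call a law *shift-tolerant* if each $\phi\in\Phi$ has the same mean under all calibrated distributions. Such a law accepts a predictor that is calibrated in every environment, however the distribution of its feature shifts. IRM has this property.

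**Corollary 5.2.** Fix either loss.

(a) A conservation law has a convex set of feasible linear predictors on every problem if and only if its degree is at most one.

(b) Theorem 5.1(b) applies to every shift-tolerant law, unless each $\phi$ has the form $c(o-y)+c'$ for square loss, or is constant for BCE loss.

*Proof.* (a) One direction is Theorem 5.1(a). For degree at least two, apply Proposition 4.3 to $u_1(1-u_1)$, with $\kappa=2$, $I=[1/2,1]$, $B=B_0$ and large $T$. Both $\theta(1,0)$ and $\theta(1,1)$ are feasible. Their midpoint has risk at most $\lambda$, so it is infeasible by Proposition 4.3(c).

(b) If the degree is at most one, subtract the common mean from each $\phi$ and apply Lemma 3.2. ∎

**Remark.** The exception $o-y$ is the mean residual that anchor regression penalizes (Rothenhäusler et al., 2021). Apart from it, IRM's tolerance of shift and MRI's tractability cannot be combined in a conservation law unless P = NP.

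### 5.2 Two environments

We consider three *hard regimes*:

- **R1:** degree at least two, either loss, any number of environments.
- **R2:** degree at least two, BCE loss, two environments.
- **R3:** degree at least three, square loss, two environments.

The next lemma preserves the number of solutions, which we need in Section 5.4.

**Lemma 5.3.** Fix a hard regime, $\varepsilon\in(0,1/4]$ and $\zeta\in(0,1/20]$. From a Boolean circuit one can compute, in polynomial time, a problem in that regime and a rational $\tau\le\varepsilon/4$ with the following properties. Each satisfying input extends to exactly one *codeword* $a\in\{0,1\}^n$, and:

(a) For every codeword $a$, the predictor $w^a$ is fully invariant and has risk at most $\tau-1/\mathrm{poly}(L)$.

(b) Every feasible $w$ with $\mathcal L_{\rm tr}(w)\le\tau$ equals $s(1,u)$, where $0<s\le1+e^A$ and $\|u-a\|_\infty\le\zeta$ for some codeword $a$.

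(c) $P_e\ge(1-\varepsilon/2)B_0$ for all $e$.

*Proof.* Write the circuit with NAND gates. Use one variable per wire and one extra variable $t$ per gate. On bits, the equation $a+b+2c-t-2=0$ forces $c=1-ab$ and determines $t$. Add the equation saying that the output is one.

This gives affine equations $\Lambda_r=0$ in $k$ variables, whose Boolean solutions correspond one-to-one to the satisfying inputs. If $|u_j(1-u_j)|\le\zeta/2$ for all $j\le k$, then these coordinates are within $\zeta$ of a Boolean vector $a$. If also $|\Lambda_r(u)|\le1/2$ for all $r$, then $|\Lambda_r(a)|\le1/2+5\zeta<1$, so $a$ is a solution.

In each regime we apply Proposition 4.3 and choose a rational $\tau\in[\lambda+1/T,\lambda+2/T]$. Let $w$ be feasible with risk at most $\tau$. Then
$$\mathcal L_B(w)\le\lambda_B+O(1/T).\tag{3}$$

*Regime R1.* Take $n=k$, $\kappa=2$, $B=B_0$, $I=I_\varepsilon$, and the polynomials $u_j(1-u_j)$ and $\Lambda_r$. For a large constant $T$, the claims follow from Lemma 4.4 and Proposition 4.3.

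*Setup for R2 and R3.* We use a single polynomial and a neighborhood $I\subset[1/2,3/2]$ of $1$ with $J=1$. This gives two environments. The risk will supply the remaining constraints.

Take $B=(1-\beta)B_0+\beta B_1$, where $B_1$ is balanced and $\lambda_{B_1}\le1$. By (3),
$$(1-\beta)\big(\bar l(Aw_0)-\bar l(A\theta)\big)\le\beta+O(1/T).$$
The function $s\mapsto\bar l(As)$ is convex and is minimized at $\theta$. Its second derivative is bounded below on $[0,2]$ by a positive constant, and $|\theta-1|\le1/T$. So for a small constant $\beta$ and all large $T$, we have $w=s(1,u)$ with $s\in I$. The same choices give (c) and $\tau\le\varepsilon/4$.

*Regime R2.* Take $n=k$, $\kappa=2$, and
$$p=\sum_ju_j(1-u_j)+\sum_r\Lambda_r(u)^2 .$$
Put $M=\lceil16n^2T/\beta\rceil$. Obtain $B_1$ by applying Lemma 4.2 to the uniform distribution on the points $(M\xi_j,1)$, $j\ge1$. Calibration gives $\lambda_{B_1}\le\log2$.

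The distribution $B_1$ puts mass at least $1/(4n)$ on each of $(M\xi_j,1)$ and $(M(\xi_0-\xi_j),1)$. Since $l(o,1)\ge-o$ and $\mathcal L_B(w)\le1$,
$$\max(-u_j,\ u_j-1)\le\frac{8n}{\beta M}\le\frac1{2nT}.$$
Hence $u_j(1-u_j)\ge-1/(nT)$. Proposition 4.3(c) gives $p(u)\le1/T$, so every summand of $p$ has absolute value at most $2/T$. A large constant $T$ gives (b).

*Regime R3.* Add a variable $u_{ij}$ for each ordered pair $i\ne j$, so that $n=k^2$. Write $v_i=2u_i-1$, $z_{ij}=2u_{ij}-1$ and $S=\sum_iv_i^2$. Codewords are the Boolean solutions, extended by $z_{ij}=v_iv_j$. Take $\kappa=3$ and
$$p=\sum_{i\ne j}(z_{ij}-v_iv_j)^2+\sum_i(v_i^2-1)^2+\sum_r\Lambda_r(u)^2+S(k-S).\tag{4}$$
The quartic terms cancel, so $p$ is cubic. It vanishes at every codeword.

Obtain $B_1$ by applying Lemma 4.2 to the uniform distribution on the points $(\xi_i,0)$, $1\le i\le k$. It has mass $1/(4k)$ at each $(\xi_i,0)$ and each $(\xi_0-\xi_i,0)$, and mass $1/4$ at each of $(0,0)$ and $(\xi_0,2)$. Therefore
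$$\mathcal L_{B_1}(w)=\frac14+\frac{(s-1)^2}{4}+\frac{s^2(S-k)}{16k},\qquad\lambda_B=\frac\beta4 .$$
By (3), $S\le k+O(k/T)$, and so $S(k-S)\ge-O(k^2/T)$. Since $p(u)\le1/T$, every square in (4) is $O(k^2/T)$. Note that $v_i^2-1=-4u_i(1-u_i)$. Taking $T$ to be a large constant multiple of $k^2$ gives (b), including for the coordinates $u_{ij}$.

In R2 and R3, part (a) follows from Proposition 4.3(b) and the choice of $\tau$. ∎

The *decision problem* for $\Pi$ asks, given a problem and a rational $\tau$, whether some feasible linear predictor has risk at most $\tau$.

**Theorem 5.4.** With two environments, the decision problem is NP-hard for every law of degree at least two under BCE loss, and for every law of degree at least three under square loss. It remains NP-hard with an inverse-polynomial additive gap in the risk.

*Proof.* Apply Lemma 5.3. If the circuit is satisfiable, some feasible predictor has risk at most $\tau-1/\mathrm{poly}(L)$. Otherwise none has risk at most $\tau$. ∎

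### 5.3 Quadratic laws under square loss

We use the following result of Grigoriev and Pasechnik (2005). Whether $k$ rational polynomials of degree at most two have a common real zero can be decided in time $L^{O(k)}$, where $L$ is the input length, for any number of variables.

**Theorem 5.5.** Fix square loss and a law of degree two. Consider the decision problem with at most $m$ environments.

(a) If the law is explicit, the problem is solvable in time $L^{O(m)}$.

(b) Under ETH, there is a $c>0$ such that, for every sufficiently large fixed $m$, it is not solvable in time $O(L^{cm})$.

*Proof.* (a) Feasibility consists of at most $m|\Phi|$ quadratic equations. Add the equation $\mathcal L_{\rm tr}(w)+t^2=\tau$, with a new real variable $t$, and apply the result above.

(b) Combine ETH, the sparsification lemma (Impagliazzo et al., 2001), and the clause replacement in Theorem 5.1. They give a $c_0>0$ such that 1-in-3 SAT with at most $k$ variables and $k$ clauses cannot be solved in time $O(2^{c_0k})$.

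Fix $r$. Split the variables into $r$ blocks and the clauses into $r$ groups, each of size at most $\lceil k/r\rceil$. Pad each block so that it has $M=2^{\lceil k/r\rceil}$ assignments.

For each block introduce variables $u_1,\dots,u_M$, one per assignment. With $t=\sum_iiu_i$, take the quadratics
$$p_1=\sum_iu_i^2-1,\qquad p_2=\sum_iiu_i^2-t,\qquad p_3=\sum_ii^2u_i^2-t^2 .$$
They vanish at every standard basis vector, and
$$\sum_i(i-t)^2u_i^2=p_3-2tp_2+t^2p_1 .$$
Suppose all three have absolute value at most $1/T$. Then $t^2\le2M^3$, so the right side is $O(M^3/T)$. All indices but at most one have $|i-t|\ge1/2$. Hence $(u_i^2)_i$ is within $O(M^3/T)$ of a standard basis vector in $\ell_1$.

Now let $i$ range over the assignments of all blocks. Within each group, number the clauses $j=0,1,\dots$, and let $n_{ji}$ count the literals of clause $j$ made true by assignment $i$. Add one quadratic per group:
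$$\sum_j4^j\Big(\sum_in_{ji}u_i^2-1\Big).\tag{5}$$
Its coefficients have absolute value at most $M^2$. When each block selects one assignment, the inner sums lie in $\{0,1,2,3\}$. By uniqueness of base-4 expansions, (5) then vanishes exactly when all clauses of the group hold.

Apply Proposition 4.3 to these $4r$ polynomials, with $\kappa=2$, $\varepsilon=1/4$, $B=B_0$ and $I=I_\varepsilon$. Let $T$ be a large constant multiple of $rM^5$, and set $\tau=1/4$.

A satisfying assignment gives a feasible predictor with risk at most $\tau$. Conversely, Lemma 4.4 and Proposition 4.3(c) apply to any such predictor. After we round each block, (5) is an integer of absolute value $O(rM^5/T)<1$. It is therefore zero, and the formula is satisfiable.

The problem has $1+4Jr$ environments. It is built in time $(rM)^{O(1)}$, with an exponent independent of $r$. Take $r=\lfloor(m-1)/(4J)\rfloor$. An $O(L^{cm})$ algorithm would then solve 1-in-3 SAT in time $2^{O(k/r)}+2^{O(cJk)}$. For small $c$ and large $m$, this contradicts ETH. ∎

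**Remark.** With two environments, the decision problem for IRM-v1 is thus polynomial under square loss and NP-hard under BCE loss. The same is true of risk extrapolation.

### 5.4 No efficient surrogate

A hard objective might still have an easy substitute that generalizes equally well. We now exclude this.

A *task* is a problem together with a hidden fully invariant predictor $w^*$. At test time, each input may be moved by at most $D$ in spurious directions:
$$\mathcal L_{\rm ood}(f)=\frac1m\sum_e\mathbb E_e\Big[\sup_{\Delta:\ w^*\cdot\Delta=0,\ \|\Delta\|_1\le D}l\big(f(x+\Delta),y\big)\Big].$$
These shifts preserve the joint distribution of $z_i=w^*\cdot x$ and $y$. The spurious features may depend on both.

We say that $\Pi$ *solves the task to accuracy $\varepsilon$* if every feasible $w$ with $\mathcal L_{\rm tr}(w)\le\mathcal L_{\rm tr}(w^*)$ has $\mathcal L_{\rm ood}(w)\le\varepsilon$.

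A *learner* sees only the problem. It returns a predictor $f$, possibly nonlinear, whose values at rational inputs are rational and computable in polynomial time.

**Theorem 5.6.** Fix a law in one of the regimes R1–R3, and fix $\varepsilon\in(0,1/4]$. There is a constant $D$ with the following property. Unless NP = RP, no randomized polynomial-time learner achieves $\mathcal L_{\rm ood}(f)\le\ell_0-\varepsilon$, with probability at least $2/3$, on every task in that regime that the law solves to accuracy $\varepsilon$.

*Proof.* Put $D=4A$, and choose $\zeta\le1/20$ with $(1+e^A)\zeta D\le\varepsilon/2$. Apply Lemma 5.3 to a circuit with exactly one satisfying input. Let $a$ be its codeword, and let $w^*=w^a$.

We first check that the law solves this task. Let $w$ be feasible, with risk at most that of $w^*$. By Lemma 5.3(b), every allowed $\Delta$ satisfies
$$|w\cdot\Delta|=s\,\big|\big((1,u)-(1,a)\big)\cdot\Delta\big|\le\varepsilon/2 .$$
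Both losses satisfy $l(o+t,y)\le2l(o,y)+|t|$ for $|t|\le1$. Hence $\mathcal L_{\rm ood}(w)\le2\tau+\varepsilon/2\le\varepsilon$.

We next show that any $f$ with $\mathcal L_{\rm ood}(f)\le\ell_0-\varepsilon$ reveals $a$. Fix $j\ge1$, and put $x^{(j)}=A(2\xi_j-\xi_0)$ and $x^+=(2a_j-1)x^{(j)}$. Then
$$w^*\cdot x^+=w^*\cdot A\xi_0,\qquad\|x^+-A\xi_0\|_1\le D.$$
So the inputs $\pm A\xi_0$ of $B_0$ may be moved to $\pm x^+$. Lemma 5.3(c), the symmetry $l(o,y)=l(-o,-y)$, and convexity give
$$\mathcal L_{\rm ood}(f)\ge\Big(1-\frac\varepsilon2\Big)\frac{\bar l(f(x^+))+\bar l(-f(-x^+))}{2}\ge\Big(1-\frac\varepsilon2\Big)\,\bar l\Big(\frac{f(x^+)-f(-x^+)}2\Big).$$
If $f(x^+)\le f(-x^+)$, Lemma 4.4 makes the right side larger than $\ell_0-\varepsilon$. Therefore $f(x^+)>f(-x^+)$. Equivalently, $a_j=1$ exactly when $f(x^{(j)})>f(-x^{(j)})$.

The learner would thus find the satisfying input of any uniquely satisfiable circuit in randomized polynomial time. By Valiant and Vazirani (1986), this implies NP = RP. ∎

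## 6 Discussion

**The optimization–generalization dilemma.** The measures (1) have zero first moments, because each term contains at least two factors of mass zero. MRI therefore imposes no constraint on the tasks of Theorem 5.6. For conservation laws of linear predictors, this gives a worst-case form of the dilemma reported by Zhang et al. (2022). An affine law is tractable, but it cannot detect shifts that preserve label-conditioned means. Every other law detects enough of those shifts to encode satisfiability.

**Limitations.** The hardness results concern worst-case problems. They do not show that generic environments are hard. Nor do they show that complexity causes the collapse of IRM-v1 to the zero predictor seen by Huh and Baidya (2022). With two environments we prove only a small gap in training risk, although the gap in OOD risk is nearly maximal.

In our hard tasks, the spurious features may depend on the invariant feature given the label. The proof of the linear guarantee for MRI-v1 permits this, but the causal graph drawn by Huh and Baidya does not. Theorem 5.6 does not rule out efficient learners that exploit that conditional independence, as Wang et al. (2023) do in a Gaussian model.

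Finally, the classification covers equality constraints on averages of a scalar output and the label. It does not cover constraints that involve the input directly, inequality constraints, or vector-valued representations. A further tractable invariance principle for linear predictors would have to leave the present class, or rely on assumptions about the data.
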